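# Nearly tight bounds on greedy search for salient feature groups on monotone classification trees

Claude

*Autonomous unpublished manuscript*

**Abstract** A salient feature group explains a prediction by several features at once. Xu et al. search for such groups greedily, keeping at each size the $\kappa$ groups of largest baseline group Shapley value. We determine the worst case of this search, up to logarithmic factors, for trees of depth $h$ with leaves in $\{0,1\}$ whose output rises monotonically from 0 at the baseline to 1 at the target. At every size $t\ge 2h$ the best group has value 1. We prove that the search returns at least $\min\{1,t^2/(900h^3)\}$, and we construct trees on which it returns $O(t^2h^{-3}\log^{24}(t/h))$ for every $\kappa\le t$. Thus it may need about $h^{3/2}$ features where $2h$ suffice. For the same class, we show that some feature has Shapley value $\Omega(h^{-3/2})$, that this exponent is optimal, and that ranking individual features may need $2^{\Omega(h)}$ of them to reach value $1/2$.

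**Keywords** interpretability, Shapley value, feature group, decision tree, greedy search

## 1 Introduction

Tree models [1,2] are widely deployed, and their predictions often have to be explained. The Shapley value [3] is a standard tool for this purpose. Lundberg et al. [4] computed it for trees in polynomial time. Sundararajan and Najmi [5] analyzed the version in which absent features take the values of a baseline. Jullum et al. [6] assigned values to groups fixed in advance.

Xu et al. [7] asked which group matters most. They computed the *baseline group Shapley value* (BGShapvalue) of a given group in polynomial time. They then searched for a salient group of size $t$ by adding one feature at a time to a list of $\kappa$ candidates. This search usually beat individual rankings in their experiments. They proved no guarantee for it and left better searches open.

We ask how far this search can fall below the optimum, and whether it provably improves on individual rankings. We consider *monotone trees*: the leaves are 0 or 1, the baseline receives 0, the target receives 1, and moving a feature from its baseline value to its target value never lowers the output. Our contributions for monotone trees of depth $h$ are as follows.

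- We prove that the search returns value at least $\min\{1,t^2/(900h^3)\}$, for every list size and dimension. It is therefore optimal once $t\ge30h^{3/2}$.
- We construct trees that match this bound up to a power of $\log(t/h)$, for all $t\ge2h$ and $\kappa\le t$. At $t=2h$, the worst-case loss is a factor $\Theta(h)$. The construction uses a nearly critical branching process that keeps offering the search features of little use. It also shows that the largest individual Shapley value, which is always $\Omega(h^{-3/2})$, can be $h^{-3/2+o(1)}$.
- We show that the $t\ge2h$ features of largest individual value may have group value $O(\log t/h)$. In the worst case, searching over groups thus needs exponentially fewer features than ranking.

Section 2 sets up the problem, and Section 3 proves the bounds on the search. Section 4 discusses related work. Section 5 treats individual rankings and shows that monotonicity cannot be dropped. Section 6 concludes.

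## 2 Baseline group Shapley value on monotone trees

Write $[d]=\{1,\dots,d\}$. Let $f$ be an axis-parallel tree with leaves in $\{0,1\}$, and fix a target $\boldsymbol x^*$ and a baseline $\boldsymbol x'$ with $f(\boldsymbol x^*)=1$ and $f(\boldsymbol x')=0$. For $S\subseteq[d]$, let $v(S)$ be the output of $f$ on the instance that agrees with $\boldsymbol x^*$ on $S$ and with $\boldsymbol x'$ elsewhere. The tree is *monotone* if $v(S)\le v(S')$ whenever $S\subseteq S'$. This holds, for example, if $f$ is nondecreasing on $[0,1]^d$ and $\boldsymbol x'=\boldsymbol 0$.

Throughout, "depth $h$" means depth at most $h$. If $f$ has depth $h$, then $v$ is computed by a Boolean decision tree of depth $h$ that reads no feature twice on a path. Conversely, every Boolean tree with $v(\emptyset)=0$ and $v([d])=1$ arises with $\boldsymbol x^*=\boldsymbol 1$ and $\boldsymbol x'=\boldsymbol 0$.

The BGShapvalue [7] is the generalized Shapley value [8] of $v$:
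$$\phi(T)=\sum_{S\subseteq[d]\setminus T}\frac{|S|!\,(d-|T|-|S|)!}{(d-|T|+1)!}\big(v(S\cup T)-v(S)\big).$$
The weights sum to 1, so $\phi(T)\le1$. We study the following search, which is Algorithm 2 of [7].

> **Algorithm 1** Greedy search with list size $\kappa$
>
> 1. Set $P_0=\{\emptyset\}$.
> 2. For $j=1,\dots,t$, form all groups $T\cup\{i\}$ with $T\in P_{j-1}$ and $i\notin T$. Let $P_j$ consist of the $\kappa$ groups of largest value, or of all of them if there are fewer.
> 3. Return the best group in $P_t$.

We write $\Phi_t$ for the returned value. All our results hold for every way of breaking ties.

**Proposition 1** For $2h\le t\le d$, some group of size $t$ has value 1.

**Proof** Let $T$ contain the features on the decision paths of $\boldsymbol x^*$ and $\boldsymbol x'$. Then $v(S\cup T)=1$ and $v(S)=0$ for all $S\subseteq[d]\setminus T$. □

Let $\mathbb E_p$ denote expectation when each feature lies in $S$ independently with probability $p$. A variable is *pivotal* for a Boolean function $g$ if flipping it changes $g$. Its *influence* is the probability of this event, written $I_i^g(p)$ under $\mathbb E_p$.

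Put $v^T(S)=v(S\cup T)$ and $v_T(S)=v(S\setminus T)$. As in Owen's formula [9], the beta integral gives
$$\phi(T)=\int_0^1\big(\mathbb E_pv^T-\mathbb E_pv_T\big)\,dp. \tag{1}$$
For monotone $v$ and $i\notin T$, it follows that
$$\phi(T\cup\{i\})-\phi(T)=\int_0^1\Big((1-p)\,I_i^{v^T}(p)+p\,I_i^{v_T}(p)\Big)dp\ \ge0. \tag{2}$$
We call this difference the *gain* of $i$ at $T$.

## 3 Our analysis of greedy search

This section proves the following three theorems.

**Theorem 1** For every monotone tree of depth $h$, every $\kappa\ge1$ and every $t\in[d]$,
$$\Phi_t\ge\min\Big\{1,\frac{t^2}{900h^3}\Big\}.$$

**Theorem 2** There is an absolute constant $C$ with the following property. For all $h\ge1$ and $t\ge2h$, some monotone tree of depth $h$ with $d\ge t$ satisfies
$$\Phi_t\le C\,\frac{t^2}{h^3}\log^{24}\frac th\qquad\text{for every }\kappa\le t.$$

**Theorem 3** Every monotone tree of depth $h$ has a feature with $\phi(\{i\})\ge1/(15h^{3/2})$. For every $h\ge2$, some monotone tree of depth $h$ has $\phi(\{i\})=O(h^{-3/2}\log^{12}h)$ for all $i$.

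### 3.1 The gain of one feature

In this subsection, $g$ is a nonconstant monotone Boolean function computed by a tree of depth $h$. Write $G(p)=\mathbb E_pg$ and $I_i=I_i^g$. Define $p_0$ by $G(p_0)=1/2$, and let $\delta_i$ be the probability that the tree reads feature $i$ at $p=p_0$. Then $\sum_i\delta_i\le h$.

We use two known inequalities and prove them in the forms we need. The first is due to O'Donnell and Servedio [10]. The second is a case of the two-function OSSS inequality [11].

**Lemma 1** We have
$$G'(p)\le\sqrt{\frac{h\,G(p)}{p(1-p)}}\qquad\text{for }0<p<1, \tag{3}$$
$$G(p)\le2p(1-p)\sum_i\delta_iI_i(p)\qquad\text{for }0<p\le p_0. \tag{4}$$

**Proof** Let $M$ be the sum of $\mathbb I[i\in S]-p$ over the features read. It is a stopped martingale, so $\mathbb E_pM^2\le hp(1-p)$. Differentiating the probability of each leaf gives $p(1-p)G'(p)=\mathbb E_p[gM]$. The Cauchy–Schwarz inequality yields Eq. (3).

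For Eq. (4), let $U,U'$ be independent and uniform on $[0,1]^d$, and put $g_p(U)=g(\{i:U_i\le p\})$. Suppose that the tree reads $i_1,\dots,i_\tau$ to evaluate $g_{p_0}(U)$. Let $V^j$ be $U$ with coordinates $i_1,\dots,i_j$ replaced by those of $U'$. Then $V^\tau$ is independent of $g_{p_0}(U)$. Since $g_p\le g_{p_0}$,
$$\frac{G(p)}2=\mathbb E\Big[\big(g_{p_0}(U)-\tfrac12\big)\big(g_p(V^0)-g_p(V^\tau)\big)\Big]\le\frac12\,\mathbb E\sum_{j\le\tau}\big|g_p(V^{j-1})-g_p(V^j)\big|.$$
The values $U_{i_1},\dots,U_{i_{j-1}}$ determine whether $j\le\tau$, and if so they determine $i_j$. Given these values, $V^{j-1}$ is uniform and $V^j$ resamples its coordinate $i_j$. The $j$th term therefore has conditional mean $2p(1-p)I_{i_j}(p)$. Summing over $j$ proves Eq. (4). □

The weights $\delta_i$ in Eq. (4) do not depend on $p$, which lets us integrate. Set $\alpha=1/(10h^{3/2})$.

**Lemma 2** Let $\beta=\int_0^1G(p)\,dp$. Then
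$$\max_i\int_0^1(1-p)I_i(p)\,dp\ge\alpha\sqrt\beta,\qquad\max_i\int_0^1p\,I_i(p)\,dp\ge\alpha\sqrt{1-\beta}.$$

**Proof** Put $\Gamma=\int_0^{p_0}G(p)/p\,dp$. By Eq. (4), the first maximum is at least $\Gamma/(2h)$.

For $p\le p_0$, Eq. (3) gives $G/p\ge G'\sqrt G\sqrt{(1-p_0)/h}$. Since $\int_0^{1/2}\sqrt x\,dx=1/\sqrt{18}$, integration yields
$$1-p_0\le18h\Gamma^2.$$
The path of the all-one input shows that $1/2\ge p_0^h\ge1-h(1-p_0)$. Hence $1-p_0\ge1/(2h)$ and $\Gamma\ge1/(6h)$. It follows that
$$\beta\le\Gamma+(1-p_0)\le24h\Gamma^2,$$
so $\Gamma/(2h)\ge\alpha\sqrt\beta$. The second bound is the first applied to $S\mapsto1-g([d]\setminus S)$. □

**Proof of Theorem 1** Apply Lemma 2 to $v$. One of $\beta$ and $1-\beta$ is at least $1/2$, so Eq. (2) gives
$$\Phi_1\ge\alpha/\sqrt2. \tag{5}$$

Let $T$ be the best group in $P_j$. If $\phi(T)=1$, then $\Phi_{j+1}=1$. Otherwise $v^T\not\equiv1$ or $v_T\not\equiv0$.

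- In the first case, $v^T$ is nonconstant and $\int_0^1\mathbb E_pv^T\,dp\ge\phi(T)$.
- In the second case, $v_T$ is nonconstant and $1-\int_0^1\mathbb E_pv_T\,dp\ge\phi(T)$.

Both functions are monotone of depth $h$, so Lemma 2 and Eq. (2) give $\Phi_{j+1}\ge\Phi_j+\alpha\sqrt{\Phi_j}$. Since $j^2+3j\ge(j+1)^2$ for $j\ge1$, induction from Eq. (5) yields $\Phi_j\ge\min\{1,(\alpha j/3)^2\}$. □

### 3.2 Construction of a branching process

For Theorem 2, small Shapley values are not enough, because selecting one feature may raise the gains of others. We need gains that stay small for the whole search. Our example uses critical percolation, as does that of Benjamini et al. [12]. We add a pool of shared bits that attract the search, and whose selection barely moves the critical point.

Let $\ell\ge\ell_0$ for a sufficiently large constant $\ell_0$, and set
$$s=4^\ell,\qquad k=3\ell,\qquad n=2^k=s^{3/2},\qquad r=\ell+\lceil\log_2\ell\rceil,\qquad H=s\ell^7.$$
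Asymptotic notation refers to $\ell\to\infty$ and is uniform in all other parameters. We write $\eta$ for any error bound of the form $2^{-\omega(\ell)}$. Such a bound keeps this form when multiplied by a fixed power of $s$.

We define a function $g$ of $n$ *shared bits* $z_1,\dots,z_n$ and many *private bits*.

- A *module* is a complete binary tree of height $k$, with leaves numbered by $[n]$ and a private bit on each edge. A vertex is *reached* if all bits on its path from the root are 1. Below each leaf hangs a new module, and so on recursively.
- There are $H$ *sources*, each with $r$ private bits and its own top module. A source is *active* if its $r$ bits are 1, and then its top module is *opened*.
- The module below leaf $j$ of an opened module is opened if that leaf is reached and $z_j=1$.
- A module *overflows* if more than $\ell^4$ of its vertices are reached. Its *cost* is $s$ if it overflows and 1 otherwise.

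Let $g=1$ if and only if the opened modules have total cost at least $s$. This function is monotone and nonconstant. It depends only on the first $s$ generations of modules, so it has finitely many variables. We keep the later generations only for the analysis.

To evaluate $g$, read all source bits and explore the opened modules, stopping when none is left or the cost reaches $s$. This visits at most $s$ modules and reads at most $2\ell^4$ bits in each. Hence $g$ has depth less than
$$h_0=3s\ell^8.$$

Define $J=[u_-,u_+]$ by $(2u_-)^k=1/2$ and $(2u_+)^k=8$, so that $u_\pm=1/2+O(1/\ell)$. Let the private bits be independent and equal to 1 with probability $u\in J$. Then $(2u)^i\in[1/2,8]$ for $0\le i\le k$. A source is active with probability $\varepsilon$, and the expected number of active sources is $\sigma$, where
$$\varepsilon=u^r=\Theta\Big(\frac s{n\ell}\Big),\qquad\sigma=H\varepsilon=\Theta(\ell^6\sqrt s). \tag{6}$$

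Now fix $z$. The opened modules form a branching process with mean offspring $\mu=u^k\sum_jz_j$. Let $Y$ be the cost contributed by sources $2,\dots,H$. Let $Y'$ be the cost that source 1 would contribute if it were active, and define
$$\mathcal E=\{Y<s\le Y+Y'\}.$$
For $D_0\subseteq\{j:z_j=0\}$, let $K$ count the labels $j\in D_0$ such that leaf $j$ is reached in some opened module of sources $2,\dots,H$.

**Lemma 3** For every $u\in J$ and every fixed $z$:

1. If $\mu\le1/2$, then $\Pr[g=1]\le\eta$. If $\mu\ge1$, then $\Pr[g=0]\le\eta$.
2. If $|D_0|\ge n/32$, then $\Pr\big[\mathcal E\text{ and }K<s/(2000\sqrt\ell)\big]\le\eta$.

**Proof** We first bound overflows. Let $Z_i$ count the reached vertices at level $i$ of a module. Choose $\lambda$ with $e^\lambda=1+1/(32k)$, and put $\psi_i=\mathbb Ee^{\lambda Z_i}-1$. Then
$$\psi_{i+1}=(1+u\psi_i)^2-1\le2u\psi_i(1+\psi_i).$$
Induction gives $\psi_i\le(2u)^i(1+1/k)^i/(32k)\le1/k$ for $i\le k$. An overflow needs some $Z_i>\ell^4/(k+1)$. By Markov's inequality, this has probability $e^{-\Omega(\ell^2)}$.

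Explore the opened modules of sources $2,\dots,H$ one at a time, and continue with fresh modules if they run out. The first $s$ modules are independent and identically distributed. Let $A$ be the number of active sources among $2,\dots,H$. In the $i$th module, let $X_i$ count the reached leaves with $z_j=1$, and let $Q_i$ count those with $j\in D_0$. Put $\Delta=\ell^5\sqrt s=o(\sigma)$. With probability at least $1-\eta$, all of the following hold.

- We have $\sigma/2\le A\le2\sigma$, by Chernoff's bound, and none of the $s$ modules overflows.
- For every $N\le s$, the sums $\sum_{i\le N}X_i$ and $\sum_{i\le N}Q_i$ are within $\Delta$ of $\mu N$ and $|D_0|u^kN$, respectively. Indeed, truncation at $\ell^4$ changes the means by at most $\eta$. Hoeffding's inequality then bounds each failure probability by $e^{-\Omega(\ell^2)}$.
- No label is reached in more than $\sqrt\ell$ of these modules. This fails with probability at most $n(su^k)^{\sqrt\ell}\le n(8\cdot2^{-\ell})^{\sqrt\ell}$.

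Assume these events. The opened modules run out at the first $N$ with $A+\sum_{i\le N}X_i-N=0$. This expression decreases by at most one per step.

If $\mu\le1-4\sigma/s$, the expression is negative at $N=s-1$, so the total cost is below $s$. The same argument applies with the top module of source 1 added. Hence $\Pr[Y+Y'\ge s]\le\eta$, which proves both claims in this range.

Suppose instead that $\mu>1-4\sigma/s$ and $Y<s$. The modules run out at some $N<s$, and
$$(1-\mu)N\ge A-\Delta\ge\sigma/4.$$
This is impossible for $\mu\ge1$, which completes the first claim. For $\mu<1$, it gives $N\ge s/16$. Since $|D_0|u^k\ge1/64$, we obtain $\sum_{i\le N}Q_i\ge s/1024-\Delta\ge s/2000$. Each label is counted at most $\sqrt\ell$ times, so $K\ge s/(2000\sqrt\ell)$. □

### 3.3 Comparison of influences

From now on, all bits are random and independent. Private bits equal 1 with probability $u\in(0,1)$, and $z_j=1$ with probability $q_j\ge u$. We first note that
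$$\Pr[g=1]\le\eta\ \text{ for }u\le u_-,\qquad\Pr[g=0]\le\eta\ \text{ for }u\ge u_+, \tag{7}$$
even if up to two bits are forced to arbitrary values.

By monotonicity, it suffices to check the first bound at $u=u_-$ and $z=\boldsymbol1$, with the forced bits set to 1. There $\mu=1/2$. It suffices to check the second at $u=q_j=u_+$, with the forced bits set to 0. There $\mu\ge1$ except with probability $\eta$. Lemma 3 applies in both cases, and forcing amounts to conditioning on an event of probability at least $1/9$.

Write $I_j$ for the influence of $z_j$ on $g$, and $I_y$ for that of a private bit $y$. A private bit matters only if its own source is active, while a shared bit can matter through any source. The next lemma makes this precise, uniformly in the $q_j$.

**Lemma 4** Let $D\subseteq[n]$ have size $n/4$, with $q_j\le\sqrt u$ for $j\in D$. For every private bit $y$,
$$\frac1{|D|}\sum_{j\in D}I_j\ge I_y+s^{-4}\operatorname{Var}(g)-\eta.$$

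**Proof** For $u\notin J$, Eq. (7) bounds both $I_y$ and $\operatorname{Var}(g)$ by $\eta$. So let $u\in J$. We compare all three quantities with $\pi=\Pr[\mathcal E]$.

*Private bits.* By symmetry, let $y$ belong to source 1 or one of its modules. If $y$ is pivotal and equals 1, then source 1 is active and $\mathcal E$ holds. These last two events are independent, so
$$uI_y\le\varepsilon\pi. \tag{8}$$

*Shared bits.* Fix $z$ and take $D_0=\{j\in D:z_j=0\}$. Suppose that source 1 is inactive, and reveal the other sources and their opened modules. If $Y<s$ and $j$ is counted by $K$, then raising $z_j$ opens a module that is unrevealed, as are its descendants. The added cost stochastically dominates an independent copy of $Y'$. Therefore
$$\sum_{j\in D_0}\Pr[z_j\text{ is pivotal}\mid z]\ge(1-\varepsilon)\,\mathbb E\big[K\,\mathbb I[\mathcal E]\mid z\big].$$
Since $q_j\le3/4$ on $D$, we have $|D_0|\ge n/32$ except with probability $\eta$. Averaging over $z$ and using Lemma 3 gives
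$$\frac1{|D|}\sum_{j\in D}I_j\ge\frac{s\,\pi}{1000\,n\sqrt\ell}-\eta. \tag{9}$$

*Variance.* We use the Efron–Stein inequality [13]. For a Boolean function $F$ of independent inputs, it states that $\operatorname{Var}(F)\le\sum_i\Pr[F=1,F^{(i)}=0]$, where $F^{(i)}$ has input $i$ resampled.

Put $G_z=\Pr[g=1\mid z]$ and $W=\mathbb E[G_z(1-G_z)]$. Given $z$, regard each source with its modules as one input. If resampling source 1 changes $g$ from 1 to 0, then $\mathcal E$ holds. Hence $W\le H\pi$.

Raising $z_j$ changes $g$ only if leaf $j$ is reached in one of the first $s$ explored modules. It thus changes $G_z$ by at most $su^k\le1/4$. For $\chi=\mathbb I[G_z\ge1/2]$, the same inequality gives
$$\operatorname{Var}(\chi)\le n\Pr[1/4\le G_z\le3/4]\le16nW/3.$$
Also $\mathbb E(g-\chi)^2=\mathbb E\min\{G_z,1-G_z\}\le2W$. It follows that
$$\operatorname{Var}(g)\le2\operatorname{Var}(\chi)+2\,\mathbb E(g-\chi)^2\le15nH\pi. \tag{10}$$

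By Eqs. (6), (8) and (10), $I_y+s^{-4}\operatorname{Var}(g)=O(s\pi/(n\ell))$. Comparing with Eq. (9) completes the proof. □

### 3.4 Search on the constructed tree

Let $R\ge1$ be an integer. Replace each bit of $g$ by the conjunction of its own *block* of $R$ features. Add one more feature $w$, and set
$$v=w\wedge g.$$
This is a monotone tree of depth $Rh_0$. Features in blocks of shared bits are *decoys*, and features in the other blocks are *private*. A group is *admissible* if it consists of $w$ and at most $nR/8$ decoys.

Put $p_\pm=u_\pm^{1/R}$. The definition of $J$ gives
$$\frac1{3R}\le1-p_+\le1-p_-\le\frac{\ln2+o(1)}R,\qquad p_+-p_-=o(1/R). \tag{11}$$

**Lemma 5** Let $T$ be admissible and let $i$ be a private feature. At least $nR/4$ decoys outside $T$ have strictly larger gain at $T$ than $i$.

**Proof** Since $w\in T$, we have $v_T\equiv0$. Suppose that $T$ contains $a_j$ features of the block of $z_j$. Under $\mathbb E_p$, the function $v^T$ is $g$ with $u=p^R$ and $q_j=p^{R-a_j}$. Write
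$$\langle F\rangle=\int_0^1(1-p)p^{R-1}F(p)\,dp.$$
By Eq. (2), the gain of $i$ is $\langle I_y\rangle$, where $y$ is the bit of its block. Each unselected decoy in block $j$ has gain at least $\langle I_j\rangle$.

By Eq. (7), $\mathbb E_pv^T$ rises from at most $\eta$ to at least $1-\eta$ on $[p_-,p_+]$. Its derivative there is $O(R\sqrt{h_0})$, by Eqs. (3) and (11). It therefore lies in $[1/4,3/4]$ on a subinterval of length $\Omega(1/(R\sqrt{h_0}))$. On this subinterval, $(1-p)p^{R-1}=\Omega(1/R)$. Thus
$$\langle\operatorname{Var}(g)\rangle=\Omega\big(R^{-2}h_0^{-1/2}\big),\qquad\text{whereas}\qquad\langle\eta\rangle\le\eta R^{-2}.$$

Call block $j$ *light* if $a_j\le R/2$, so that $q_j\le\sqrt u$. Integrating Lemma 4 shows that any $n/4$ light blocks include one with $\langle I_j\rangle>\langle I_y\rangle$. At least $3n/4$ blocks are light, so at least $n/2$ light blocks have this property. Each contains at least $R/2$ unselected decoys. □

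**Lemma 6** If $2\le t\le nR/8$ and $\kappa\le nR/4$, then $\Phi_t\le1/R$.

**Proof** Let $T$ be admissible or have at most two features. For $p\le p_-$, we have $\mathbb E_pv^T\le\min\{\eta,Hp^R\}$. The first bound is Eq. (7). The second holds because some source must be active, and each source has a block disjoint from $T$. Hence
$$\int_0^{p_-}\mathbb E_pv^T\,dp\le\sqrt{\eta H}\int_0^1p^{R/2}\,dp=o(1/R). \tag{12}$$
By Eqs. (1), (11) and (12), every admissible group has value at most $(\ln2+o(1))/R\le1/R$. It remains to show that $P_t$ contains only admissible groups.

By Eqs. (7) and (11), $\phi(\{w\})\ge(1-\eta)(1-p_+)\ge1/(4R)$. Now let $w\notin T$ and $|T|\le2$. The integrand in Eq. (1) is at most $\eta$ on $[p_+,1]$, by Eq. (7), and at most 1 on $[p_-,p_+]$. With Eqs. (11) and (12), this gives $\phi(T)=o(1/R)$.

Therefore $\{w\}\in P_1$. Its extensions beat every pair without $w$, so each group in $P_2$ extends $\{w\}$. By Lemma 5, extending an admissible group in the list by a private feature gives a candidate strictly worse than at least $\kappa$ others. Such a candidate is never kept. By induction, $P_j$ contains only admissible groups for $2\le j\le t$. □

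**Proof of Theorem 2** Put $\rho=t/h\ge2$. Take the least $\ell\ge\ell_0$ with $n\ge16\rho h_0$, that is, with $2^\ell\ge48\rho\ell^8$. Then $\ell=O(\log\rho)$ and
$$h_0=O(\rho^2\log^{24}\rho).$$
If $h_0>h$, the claimed bound exceeds 1 for a suitable $C$, and there is nothing to prove. Otherwise take $R=\lfloor h/h_0\rfloor\ge h/(2h_0)$. The tree has depth $h$, and $nR/8\ge t\ge\kappa$. Lemma 6 gives $\Phi_t\le2h_0/h$, as required. □

**Proof of Theorem 3** The first claim follows from Eq. (5). For the second, use $g$ itself as the tree. An automorphism of the binary tree, applied in all modules and to the labels of the shared bits, preserves $g$. These maps act transitively on $[n]$, so the shared bits have equal Shapley values. All Shapley values are nonnegative and sum to 1, so each shared bit has value at most $1/n$.

Integrating Lemma 4 with $q_j=u$ bounds the value of every private bit by $1/n+\eta$. For large $h$, take the largest $\ell$ with $h_0\le h$. Then $n=\Omega(h^{3/2}/\log^{12}h)$. For bounded $h$ the claim is trivial. □

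## 4 Related work

Marichal et al. [8] axiomatized generalized Shapley values, and Flores et al. [14] proposed them as an objective for selecting groups. Xu et al. [7] introduced the baseline version for trees and the search studied here. Li et al. [15] showed limitations of Shapley-type scores for ranking features. Kozachinskiy [16] proved conditional inapproximability of probabilistic sufficient reasons for general decision trees. Our bounds concern a specific search and need no complexity assumption.

The closest algorithmic work is by Blanc et al. [17]. They find a certificate of a monotone function by repeatedly fixing a variable of large influence at the critical probability. The idea of moving a threshold by the OSSS inequality, which underlies Theorem 1, is theirs. For certificate complexity $c$, they prove a bound of $O(c^3)$ steps. In terms of depth, their argument gives $O(hc)$, and hence $O(h^2)$. Algorithm 1 uses a different rule, for which we obtain $O(h^{3/2})$ and show that the exponent is optimal. We know of no earlier superlinear lower bound for either rule. Gupta and Manoj [18] later certified monotone functions with fewer queries by another method.

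The closest construction is by Benjamini et al. [12]. They combined the two inequalities of Lemma 1 at $p=1/2$ to show that evaluating a balanced monotone function of $n$ bits reads some bit with probability $\Omega(n^{-1/3})$. They nearly matched this by critical directed percolation. The exponent $3/2$ has the same origin here. Their example controls reading probabilities on uniform inputs. Ours controls worst-case depth and preserves a comparison of gains after every selection made by the search. Kalai and Lifshitz [19] relate the largest Shapley value of a monotone function to the width of its threshold, whereas Theorem 3 relates it to depth.

## 5 Two comparisons

### 5.1 Ranking individual features

On monotone trees, Algorithm 1 reaches value 1 with $O(h^{3/2})$ features. The next result shows that ranking may need $2^{\Omega(h)}$ features to reach value $1/2$. The example adds guard features to a monotone address function [20].

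**Theorem 4** For all $h\ge1$ and $t\ge2h$, there is a monotone tree of depth $h$ with $d\ge t$ on which the $t$ features of largest individual value form a group of value $O(\log t/h)$.

**Proof** We may assume that $\ln t$ is at most a small constant times $h$, since otherwise the bound is trivial. Put $k=\lfloor(h-1)/2\rfloor$ and $b'=\lceil100\ln t\rceil<k$. Let $b$ be the least integer with $M=\binom kb\ge t$. Then $b\le\lceil\log_2t\rceil$ and $M\le kt$.

Take $k$ *guards*, $k$ *address* features, and one *data* feature for each set of $b$ address features. Let $v=1$ exactly when both of the following hold.

- At most $b'$ guards are absent.
- Fewer than $b$ address features are absent, or exactly $b$ are absent and their data feature is present.

This is a monotone tree of depth $2k+1$. With $q=1-p$, each data feature has value
$$\int_0^1q^b(1-q)^{k-b}\Pr[\operatorname{Bin}(k,q)\le b']\,dq\ge\frac{1-(b+1)/b'}{(k+1)M}\ge t^{-3}.$$
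Here we used $\Pr[\operatorname{Bin}(k,q)>b']\le kq/b'$.

A guard is pivotal only if exactly $b'$ other guards and at most $b$ address features are absent. If $kq\le b'/2$, the first event has probability at most $e^{-b'/6}$ by Chernoff's bound. Otherwise $b\le kq/2$, and the second has probability at most $e^{-b'/16}$. So each guard has value at most $t^{-6}$.

The top $t$ features therefore include no guard. By Eq. (1), their group has value at most
$$\int_0^1\Pr[\operatorname{Bin}(k,q)\le b']\,dq=\frac{b'+1}{k+1}=O\Big(\frac{\log t}h\Big).\qquad\square$$

### 5.2 Trees that are not monotone

Without monotonicity, no group size or list size depending only on $h$ guarantees a constant value.

**Proposition 2** For all $h\ge4$, $t\ge1$ and $\kappa\ge1$, some tree of depth $h$ with leaves in $\{0,1\}$, $v(\emptyset)=0$ and $v([d])=1$ has $\Phi_t=3/h$.

**Proof** Take a feature $w$, a set $B$ of $k=h-1$ other features, and $t+\kappa$ unused features. Let $v(S)=1$ if and only if $w\in S$ and $|S\cap B|\in\{0,1,k\}$. Unused features do not affect values.

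For distinct $i,j\in B$, Eq. (1) gives $\phi(\{w\})=3/(k+1)$, $\phi(\{w,i\})=2/k$ and $\phi(\{i,j\})\le1/k$. Since individual values sum to 1, symmetry gives $\phi(\{i\})<1/k$. The last three values are all below $3/(k+1)$. Hence $\{w\}$ is the best singleton, and every later list contains only groups made of $w$ and unused features. □

## 6 Conclusion

On monotone classification trees of depth $h$, with $t\ge2h$ and $\kappa\le t$, the worst-case value of greedy search is $\min\{1,t^2/h^3\}$ up to a constant times a power of $\log(t/h)$. Reaching value $1/2$ takes at most $2h$ features for the best group, about $h^{3/2}$ in the worst case for the search, and exponentially many in the worst case for individual rankings.

Our hard trees may have exponentially many features, and we make no claim about typical trained models. We have not optimized the logarithmic factors. The sharp bounds for real-valued leaves and for lists much longer than $t$ remain open.
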